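# Capacity-Constrained Control: A Data-Rate Theorem for Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with too little memory predicts badly, but if it must control an unstable environment, it fails altogether. This paper determines where that failure occurs in linear-quadratic-Gaussian (LQG) control. The agent updates its state incrementally, acts on the basis of that state alone, and may retain at most $B$ nats of information about its history. We prove that, for almost every plant, finite cost is attainable if and only if $B>\sum_i\log^+|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of the dynamics. This is the threshold of the classical data-rate theorem, which limits only communication and leaves memory free. It holds even with one noisy sensor and one actuator. The agent that attains it is nonlinear and is built by interference alignment across time. In dimension $d$, time-invariant linear Gaussian agents need nearly $d$ times this capacity on an open set of plants, and there are exceptional plants on which all agents need $d$ times this capacity. We also derive the resulting allocation of capacity across subsystems, and a version for hard memory limits.

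## 1 Introduction

An agent that runs forever cannot keep everything it has seen. What it keeps limits what it can predict and, once its actions affect the environment, what it can hold under control. A theory of bounded agents should say how much retained information a task requires.

Following Kumar et al. (2023), Wen et al. (2025) measure retained information by the mutual information between the agent state $S_t$ and the history $H_t$, and impose

$$\mathbb I(S_t;H_t)\le B\qquad\text{for all }t. \tag{1}$$

They solve LQG prediction under this constraint, subject to technical conditions, and their solution is a linear Gaussian agent. They leave control as a direction for future work.

Control raises a question that has no counterpart in predicting a stable process: how large must $B$ be for the cost to be finite at all? If the dynamics matrix $A$ has eigenvalues $\lambda_1,\dots,\lambda_d$, the plant creates uncertainty at the rate

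$$R(A)=\sum_{i=1}^d\log^+|\lambda_i|.$$

The data-rate theorem says that this much information must pass from sensor to actuator in each step. Constraint (1) appears to demand much more, because it charges for information again in every step during which it is held. With one sensor, a conventional controller collects $d$ observations to locate the latent state. With one actuator, it then needs $d$ actions to cancel that state. Each nat stays in memory for about $d$ steps.

Our main result, Theorem 9, is that this holding cost can almost always be avoided:

> For almost every plant with $R(A)>0$, an agent satisfying (1) can attain finite cost if and only if $B>R(A)$.

Two further results mark the limits of this statement. There are controllable and observable plants whose threshold is exactly $dR(A)$, so "almost every" cannot be dropped (Theorem 11). Near those plants, time-invariant linear Gaussian agents need nearly $dR(A)$ (Theorem 12). The agents that solve the steady-state prediction problem can therefore be far from optimal for control.

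The construction works as follows. To remove $k$ unstable coordinates, the agent first makes a correction that takes very little memory and places the latent state on an arithmetic grid. The grid is chosen so that the next action can be read from the current observation alone. The agent then holds each piece of information for a single step, acts on it, and forgets it.

Section 2 reviews related work and Section 3 states the problem. Section 4 solves a finite-time version, which we call erasure. Section 5 uses it to prove the main theorem. Section 6 treats exceptional plants and linear Gaussian agents, Section 7 treats capacity allocation, and Section 8 concludes.

## 2 Literature review

Our formulation extends that of Wen et al. (2025) by adding actions, which enter the history as they do in Kumar et al. (2023).

The data-rate theorem goes back to Wong and Brockett (1999), Tatikonda and Mitter (2004), and Nair and Evans (2004). Trade-offs between rate and cost are studied by Tanaka et al. (2018) and Kostina and Hassibi (2019), and recently by Atay et al. (2026) and Li and Kim (2026). Li et al. (2026) ask how much sensing information an unstable plant requires. These works constrain the information that flows through the loop, and they allow the encoder and the controller to run filters with unconstrained memory. Our lower bound $B>R(A)$ is the entropy-power argument of Nair and Evans, combined with an inequality in the spirit of Touchette and Lloyd (2000). The new part of the main theorem is achievability.

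Less is known when the controller itself is limited. If the latent state is observed, memoryless linear feedback over a Gaussian channel attains $R(A)$ (Braslavsky et al., 2007). Fagnani and Zampieri (2004) relate the complexity of quantized controllers to their performance. Fox and Tishby (2016) design linear Gaussian controllers that pay for the information passed to their own memory, and Kutay et al. (2026) study finite-memory control of POMDPs. We know of no earlier determination of the stabilization threshold under (1) for partially observed plants.

Our main tool comes from wireless communication. Cadambe and Jafar (2008) showed that each of many interfering users can be given half of the signal space. Motahari et al. (2014) achieved this with fixed real gains, using integer combinations of monomials and a theorem of Kleinbock and Margulis (1998). Etkin and Ordentlich (2009) showed that such results can fail at exceptional gains. We borrow the monomial construction, with successive actions in the role of users. The communication results do not apply directly: our gains all depend on only $2d$ parameters, and the signal to be decoded is produced by noise rather than chosen by a transmitter. We handle the second difficulty with a linear syndrome, an idea due to Körner and Marton (1979).

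## 3 Problem formulation

### 3.1 Linear Gaussian control

The latent state $\theta_t\in\mathbb R^d$, action $U_t$ and observation $Y_t$ satisfy

$$\theta_{t+1}=A\theta_t+GU_t+\omega_t,\qquad Y_t=C\theta_t+\nu_t .$$

The variables $\theta_0\sim N(0,\Sigma_0)$, $\omega_t\sim N(0,\Sigma_\omega)$ and $\nu_t\sim N(0,\Sigma_\nu)$ are independent, and $\Sigma_\omega$ is positive definite. We set $U_0=0$. The history is $H_t=(Y_1,U_1,\dots,U_{t-1},Y_t)$, and the agent knows the model.

We call $(A,G,C)$ the *plant*. It is *minimal* if it is controllable and observable, and *single-channel* if actions and observations are scalar. "Almost every" refers to Lebesgue measure on the entries of $(A,G,C)$. Logarithms are natural. We write $\mathbb H$ for entropy and $h$ for differential entropy.

### 3.2 Capacity-constrained control

An agent must meet three requirements.

1. **Agent state:** it acts according to $U_t\sim q_t(\cdot\mid S_t)$.
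2. **Incremental updates:** it starts from a fixed $S_0$ and draws $S_t\sim p_t(\cdot\mid S_{t-1},U_{t-1},Y_t)$.
3. **Capacity constraint:** it satisfies (1).

State spaces are standard Borel, so the agent's randomness can be represented by independent seeds. Its asymptotic cost is

$$\limsup_{t\to\infty}\ \mathbb E\big[\|\theta_t\|^2+\|U_t\|^2\big].$$

The agent is *stabilizing* if this cost is finite. We write $B^*$ for the infimum of the capacities at which a stabilizing agent exists.

We will use one conditional independence. Let $W$ denote all the randomness of the plant, and let $Y^0_{1:t}$ be the observations that zero actions would have produced. By linearity, $H_t$ determines $Y^0_{1:t}$. Conversely, $(S_t,U_t,H_t)$ is a function of $Y^0_{1:t}$ and the seeds. Since $\theta_t$ is a function of $(W,H_t)$, it follows that

$$(S_t,U_t)\perp W\mid H_t,\qquad \mathbb I(S_t;\theta_t)\le \mathbb I(S_t;H_t)\le B. \tag{2}$$

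## 4 Capacity-constrained erasure

We first study a deterministic problem: remove a large latent state in a bounded number of steps, using as little memory as possible. Throughout this section the plant is single-channel and minimal.

A *routine* of length $T$ runs at local times $j=0,\dots,T-1$. At time $j$ it computes a register value in a finite set $\mathcal M_j$ from its previous register value and $Y_j$. Its action $U_j$ is a function of the new register value. Its *net effect* is $\sum_jA^{T-1-j}GU_j$.

**Definition 1.** An $A$-invariant subspace $E$ is *erasable at rate $a$* if there are $T$, $\kappa\ge1$ and $a_0,\dots,a_{T-1}\ge0$ with $\sum_ja_j\le a$ such that, for all $0<r\le\rho$, some routine of length $T$ has the following properties.

- **(E1)** $\log|\mathcal M_j|\le a_j\log(\rho/r)+\kappa$, and $|U_j|\le\kappa\rho^2/r$ whatever is observed.
- **(E2)** If $\|\theta_0\|\le\rho$, $\operatorname{dist}(\theta_0,E)\le r$, and all noises have norm at most $r$, then the net effect lies in $E$ and $\|\theta_T\|\le\kappa r$.

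Let $k=\dim E$. By observability, $E$ has a basis $e_0,\dots,e_{k-1}$ with $CA^ie_j=\mathbf 1\{i=j\}$ for $0\le i,j<k$. Under the hypotheses of (E2), if no action is taken before time $k-1$, then

$$\theta_0=\sum_{j<k}Y_je_j+O(r). \tag{3}$$

### 4.1 Conventional erasure

**Proposition 2.** *Every invariant subspace of dimension $k\ge1$ is erasable at rate $kd$.*

*Proof.* At times $0,\dots,k-2$, take no action and store the observations so far, rounded to multiples of $r$. At time $k-1$, form an estimate $\hat\theta\in E$ from (3). Put $T=k-1+d$.

By controllability, the sequences $(U_{k-1},\dots,U_{T-1})$ with net effect in $E$ form a $k$-dimensional space. Choose a basis whose vectors have their last nonzero entries in distinct positions. Expand the sequence with net effect $-A^T\hat\theta$ in this basis, round the coefficients to multiples of $r$, and play the result. This gives (E2).

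When $j$ actions remain, at most $\min(j,k)$ coefficients are still needed. Each stored number can be clipped to $O(\rho/r)$ values without affecting (E2). Hence (E1) holds with total rate

$$\sum_{j=1}^{k-1}j+\sum_{j=1}^d\min(j,k)=kd. \qquad\blacksquare$$

The rest of this section lowers the rate from $kd$ to nearly $k$.

### 4.2 Generic coordinates

Let $\mathcal P_D$ be the space of polynomials in $2d$ variables with rational coefficients and degree less than $D$ in each variable. The *height* of a polynomial is the largest absolute value of its coefficients. The following consequence of the Kleinbock–Margulis theorem is proved in Appendix A.

**Lemma 3 (Separation and covering).** *Almost every $z\in\mathbb R^{2d}$ has the following property. For each $D\ge2$, with $N=D^{2d}$, there is $\kappa$ such that for all $\Lambda\ge1$:*

*(a) every nonzero integer polynomial $\pi\in\mathcal P_D$ of height at most $\Lambda$ satisfies $|\pi(z)|\ge\Lambda^{-N}/\kappa$;*

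*(b) for every real $y$, some integer polynomial $\pi\in\mathcal P_D$ of height at most $\kappa\Lambda+|y|$ satisfies $|y-\pi(z)|\le\kappa\Lambda^{2-N}$.*

Assume that $A$ is invertible, and order its eigenvalues by decreasing modulus. If $|\lambda_k|>|\lambda_{k+1}|$ or $k=d$, we call the real invariant subspace $E$ belonging to $\lambda_1,\dots,\lambda_k$ *dominant*. Fix such an $E$, and let $E'$ be its invariant complement. Write $A^{-1}G=b+b'$ with $b\in E$ and $b'\in E'$, and define

$$f_j=CA^{-j}b,\qquad f'_j=CA^{-j}b',\qquad z=(f_0,\dots,f_{2k-1},f'_0,\dots,f'_{2(d-k)-1}).$$

By controllability, $b,A^{-1}b,\dots,A^{-(k-1)}b$ is a basis of $E$. Writing $A^{-k}b=\sum_{i<k}\alpha_iA^{-i}b$ gives

$$f_{j+k}=\sum_{i<k}\alpha_if_{j+i}\qquad(j\ge0). \tag{4}$$

By observability, the matrix $(f_{i+j})_{0\le i,j<k}$ is invertible. The first $k$ equations in (4) therefore express the $\alpha_i$, and then all the $f_j$, as rational functions of $f_0,\dots,f_{2k-1}$. The same holds for $E'$ and the primed variables.

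We use these two bases as coordinates. In them, $A^{-1}$ consists of two companion blocks, and all entries of $A,G,C$ are rational functions of $z$ with rational coefficients.

The map from plants to $z$ is smooth on the open set of minimal plants that have $A$ invertible and a dominant subspace of dimension $k$. Near any such plant, keep the basis fixed and vary $z$ in the companion formulas. The spectral gap persists, so this gives a smooth local right inverse through that plant. The map is thus a submersion, and preimages of null sets are null.

Call a plant *regular* if it is minimal, $A$ is invertible, and the vector $z$ of each dominant subspace satisfies Lemma 3. We have shown that almost every single-channel plant is regular.

For a regular plant, the entries of $z$ are algebraically independent, by Lemma 3(a). We may therefore identify rational functions over $\mathbb Q$ with their values at $z$.

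Give the variable $f_j$ *weight* $j$ for $j<2k$, and give the primed variables weight zero. Substituting $s^jf_j$ for $f_j$, for $j<2k$, changes $\alpha_i$ to $s^{k-i}\alpha_i$. By (4), the rational function $f_j$ is then homogeneous of weight $j$ for every $j\ge0$. Nonzero homogeneous rational functions of distinct weights are linearly independent.

### 4.3 An aligned set of actions

Fix an integer $L\ge2k$ and a positive multiple $D$ of $2L^2$, and put $N=D^{2d}$. Actions will be taken in $L$ groups of $2k$ consecutive steps, at the times

$$\mathcal J=\{iL+j:\ 0\le i<L,\ 0\le j<2k\}.$$

Call a weight *admissible* if its residue modulo $L^2$ lies in $\{0,\dots,L-2k\}$. Let $\mathcal U$ be the $\mathbb Q$-span of the monomials in $\mathcal P_D$ that have admissible weight and an even exponent of $f_0$. Since $f_0$ has weight zero and $f_1$ has weight one,

$$\dim_{\mathbb Q}\mathcal U=\frac{L-2k+1}{2L^2}\,N.$$

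Consider the following $\mathbb Q$-vector space of latent states:

$$\mathcal X=\Big\{\sum_{t\in\mathcal J}A^{-t-1}Gu_t:\ u_t\in\mathcal U\Big\}.$$

Suppose the noiseless plant starts at such a point, receives the action $-u_t$ at each $t\in\mathcal J$, and receives zero at other times. Its state at time $s$ is $\sum_{t\ge s}A^{s-t-1}Gu_t$, which is zero at time $L^2$. Its observation at time $s$ is

$$y_s=\sum_{t\in\mathcal J,\ t\ge s}(f_{t-s}+f'_{t-s})\,u_t. \tag{5}$$

**Lemma 4 (Alignment).** *For $s\in\mathcal J$, the number $y_s$ determines $u_s$. Consequently,*

$$\dim_{\mathbb Q}\mathcal X=|\mathcal J|\dim_{\mathbb Q}\mathcal U=kN\Big(1-\frac{2k-1}{L}\Big).$$

*Proof.* Decompose $y_s$ into homogeneous components and delete those of inadmissible weight.

If $t$ lies in a later group than $s$, then $L-2k+1\le t-s\le L^2-L+2k-1$. The weights occurring in $f_{t-s}u_t$ then have residues between $L-2k+1$ and $L^2-1$, so this term is deleted entirely.

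What remains is a polynomial in $f_0,\dots,f_{2k-1}$ whose coefficients are rational in the primed variables. The terms $f'_{t-s}u_t$, and the terms $f_{t-s}u_t$ with $0<t-s<2k$, contribute only even powers of $f_0$. The term $f_0u_s$ survives intact and contains only odd powers. The odd part of the remainder is therefore $f_0u_s$.

Now suppose $\sum_tA^{-t-1}Gu_t=0$, and let $s$ be the first index with $u_s\ne0$. Applying $CA^s$ gives $y_s=0$, and so $u_s=0$, a contradiction. Each point of $\mathcal X$ thus has a unique representation, which gives the dimension. $\blacksquare$

Next we compare $\mathcal X$ with the states obtained by rounding each observation separately. Put $T_0=k+d$ and

$$\mathcal V=\Big\{A^{T_0}\sum_{j<k}\pi_je_j:\ \pi_j\in\mathcal P_D\Big\}\subset E.$$

The coordinates of the vectors $A^{T_0}e_j$ and $A^{-t-1}G$ for $t\in\mathcal J$, together with the gains in (5), form a finite set of rational functions that does not depend on $D$. Choose a common denominator $\Delta$ for them. For the coordinates along $E'$, also choose a common denominator $\Delta'$ involving only primed variables. Let $c_0$ bound the degrees of all the resulting numerators, and put $N'=(D+c_0)^{2d}$. For fixed $L$, we have $N'/N\to1$ as $D\to\infty$.

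**Lemma 5 (Small syndrome).** *There is a $\mathbb Q$-linear projection $\sigma:\mathcal V\to\mathcal V$ with kernel $\mathcal V\cap\mathcal X$ and*

$$\operatorname{rank}\sigma\le d(N'-N)+3d^2N'/L.$$

*Proof.* Any projection with this kernel has rank $\dim_{\mathbb Q}(\mathcal V+\mathcal X)-\dim_{\mathbb Q}\mathcal X$. We bound the first dimension one coordinate at a time.

Each of the $k$ coordinates along $E$ lies in $\Delta^{-1}\mathcal P_{D+c_0}$, which has dimension $N'$.

Each coordinate along $E'$ lies in $(\Delta')^{-1}\mathcal U^+$. Here $\mathcal U^+$ is defined like $\mathcal U$, except that the primed exponents may go up to $D+c_0-1$. This holds because multiplying by primed variables changes neither the weight nor the exponent of $f_0$. The dimension of $\mathcal U^+$ is at most $N'/(2L)$.

By Lemma 4, the rank is at most $kN'+dN'/(2L)-kN+2k^2N/L$, which implies the claim. $\blacksquare$

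### 4.4 Erasure without holding

**Theorem 6 (Aligned erasure).** *For a regular plant, every dominant subspace of dimension $k$ is erasable at every rate $a>k$.*

*Proof.* By scaling, assume $\rho=1$. The routine has length $T=T_0+L^2$. Let $c\in(0,1]$ be a constant to be chosen below. If $r>c$, the routine that does nothing meets both requirements for a large enough $\kappa$. Otherwise put

$$\Lambda=(c/r)^{1/N'}\ge1.$$

Implied constants may depend on the plant, $L$ and $D$. They do not depend on $r$, and only those in the register counts depend on $c$.

*Stage 1: measure the distance to the grid.* At times $j=0,\dots,k-1$, take no action. Under the hypotheses of (E2), $Y_j=O(1)$, and we clip it to this range in any case. By Lemma 3(b), choose an integer polynomial $\pi_j\in\mathcal P_D$ of height $O(\Lambda)$ with $|Y_j-\pi_j|=O(\Lambda^{2-N})$. Let $\varepsilon_j$ be $Y_j-\pi_j$ rounded to a multiple of $r$. Store only

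$$\varepsilon_0,\dots,\varepsilon_j\qquad\text{and}\qquad\sigma\Big(A^{T_0}\sum_{i\le j}\pi_ie_i\Big).$$

Because $\sigma$ is linear, the last quantity can be updated without remembering any $\pi_i$. It is the image of an integer vector of size $O(\Lambda)$ under a fixed rational linear map, so it takes $O(\Lambda^{\operatorname{rank}\sigma})$ values. Each $\varepsilon_j$ takes $O(\Lambda^{N'-N+2})$ values.

*Stage 2: move onto the grid.* Let $v=A^{T_0}\sum_{j<k}\pi_je_j$. Keep the register for $d$ more steps, and play the actions whose contribution to $\theta_{T_0}$ is

$$-\sigma(v)-A^{T_0}\sum_{j<k}\varepsilon_je_j\in E.$$

By (3),

$$\theta_{T_0}=x+O(r),\qquad\text{where } x=v-\sigma(v)\in\mathcal V\cap\mathcal X.$$

*Stage 3: read and cancel.* Write $x=\sum_{t\in\mathcal J}A^{-t-1}Gu_t$. The $u_t$, and the numbers $y_s$ in (5), are fixed $\mathbb Q$-linear functions of $(\pi_0,\dots,\pi_{k-1})$. Hence, for a fixed positive integer $n_0$, both $n_0u_s\in\mathcal U$ and $n_0\Delta y_s\in\mathcal P_{D+c_0}$ are integer polynomials of height $O(\Lambda)$.

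It follows that $u_s$ takes $O(\Lambda^{\dim\mathcal U})$ values. By Lemma 3(a), distinct possible values of $y_s$ differ by at least

$$c_1\Lambda^{-N'}=c_1r/c,$$

where $c_1>0$ does not depend on $c$ or $r$.

At time $T_0+s$ with $s\in\mathcal J$, the routine finds the possible value of $y_s$ nearest to its observation. It extracts $u_s$ by Lemma 4, stores only $u_s$, and plays $-u_s$. At the other times it stores nothing and plays zero.

If all earlier decisions were correct, the observation is $y_s+O(r)$. For small enough $c$, induction shows that every decision is correct. The net effect of this stage is then $-A^{L^2}x\in E$, and $\theta_T=O(r)$. This proves (E2).

Whatever is observed, all actions are $O(\Lambda)=O(1/r)$. Also $\log\Lambda\le(1/N')\log(1/r)$. So (E1) holds with total rate

$$\frac{\dim_{\mathbb Q}\mathcal X+T_0\,[\,k(N'-N+2)+\operatorname{rank}\sigma\,]}{N'}
\le k+4d^2\,\frac{N'-N+1}{N'}+\frac{6d^3}{L}.$$

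Taking first $L$ and then $D$ large makes this less than $a$. $\blacksquare$

**Remark.** Almost all the cost is incurred in Stage 3, where the register depends on the current observation alone. The routine cancels the latent state without ever storing an estimate of it.

## 5 Optimal stabilizing agent

We now return to Gaussian noise and an infinite horizon. The lower bound holds for all plants.

**Proposition 7.** *If $R(A)>0$ and $B\le R(A)$, no agent is stabilizing.*

*Proof.* Let $\theta_t^+=P\theta_t\in\mathbb R^m$ be the unstable coordinates, so that $PA=A_+P$ and $|\det A_+|=e^{R(A)}$. For a stabilizing agent, $h(\theta^+_t)$ is bounded for large $t$. It is bounded above through the second moment, and below by $h(P\omega_0)$. By (2),

$$h(A_+\theta^+_t+PGU_t)\ge R(A)+h(\theta_t^+\mid U_t)\ge R(A)+h(\theta^+_t)-\mathbb I(S_t;\theta_t^+)\ge h(\theta_t^+).$$

The entropy-power inequality (Cover and Thomas, 2006) now gives

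$$e^{2h(\theta^+_{t+1})/m}\ge e^{2h(\theta^+_t)/m}+e^{2h(P\omega_0)/m}.$$

This contradicts boundedness. $\blacksquare$

For achievability, the agent lets the plant run freely and erases its state in occasional bursts. It cannot use a fixed schedule, since (1) must hold at every time. It also cannot afford to remember when the last burst occurred. It will instead start bursts at random, and infer the elapsed time from the size of the observations.

Let $\mu_1>\dots>\mu_K>1$ be the distinct moduli of the unstable eigenvalues, and put $\mu_{K+1}=1$. Let $E_i$ be the invariant subspace belonging to the eigenvalues of modulus at least $\mu_i$, for $1\le i\le K$, and put $E_0=\{0\}$. Summation by parts gives

$$\sum_{i=1}^K\dim(E_i)\log\frac{\mu_i}{\mu_{i+1}}=R(A). \tag{6}$$

**Theorem 8 (From erasure to stabilization).** *Consider a minimal single-channel plant with $R(A)>0$. Suppose that each $E_i$ is erasable at rate $a^{(i)}$, and that*

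$$B>\beta:=\sum_{i=1}^Ka^{(i)}\log\frac{\mu_i}{\mu_{i+1}}.$$

*Then some time-invariant agent with countably many states has $\mathbb H(S_t)\le B$ for all $t$ and keeps every moment of $\theta_t$ and $U_t$ bounded.*

*Proof.* Write $\mu=\mu_1$, and let $\kappa$ serve in Definition 1 for all $K$ subspaces. Let $n$ be a large integer. Implied constants do not depend on $n$ or $t$. We count $A\theta_0$ as part of $\omega_0$.

*The agent.* A coin with heads probability $n^{-2}$ is tossed at every time and is ignored during bursts. Outside a burst, the agent starts one if the coin shows heads or if $|Y_t|>\mu^{2n^3}$. Otherwise it stays in a single idle state and plays zero. A burst has three parts.

1. **Gauge.** For $d$ steps, play zero. Keep the least integer $\ell\ge0$ such that the observations in these steps have size at most $\mu^\ell$, capping $\ell$ at $2n^3$.
2. **Erase.** Keep $\ell$, and put $r_i=\mu^{2n}\mu_i^\ell$. For $i=1,\dots,K$ in turn, run the routine for $E_i$ with $(\rho,r)=(\kappa r_i,r_{i+1})$.
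3. **Reset.** For $d$ steps, play zero and store the observations rounded to integers, without clipping. Estimate the latent state by inverting the observability matrix, and cancel the estimate with $d$ more actions.

The burst length $T$ does not depend on $n$. During a burst, $S_t$ consists of a step counter and the registers above. The latent state left by a reset is a fixed linear function of that reset's rounding errors and noises, whatever happened before.

*Stability.* Consider a time at which the agent is idle or starts a burst. Either fewer than $d$ idle steps have passed since the last reset or since time one, or the last $d$ steps were idle. In the second case their observations were at most $\mu^{2n^3}$, and observability bounds the state. By (E1), the actions in Erase are at most $e^{O(n^3)}$. Hence, at all times,

$$\|\theta_t\|+|U_t|+|Y_t|\le e^{O(n^3)}(1+w_t), \tag{7}$$

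where $w_t$ is the largest noise norm over a fixed number of steps up to and including $t$. All moments are therefore bounded.

*A good event.* Let $\tau^*_t$ be the number of consecutive tails immediately before time $t$. Let $\mathcal G_t$ be the event that:

- (i) $\tau^*_t\le n^3$;
- (ii) all noises with indices between $t-n^3-T$ and $t+T$ have norm at most $n$;
- (iii) for every $j$ with $n\le j\le\min(n^3,t-1)$,
$$\Big\|A^j\theta_{t-j}+\sum_{i=0}^{j-1}A^{j-1-i}\omega_{t-j+i}\Big\|\ge\mu^{j-n/2}.$$

Condition (i) fails with probability at most $e^{-n}$, and (ii) is controlled by Gaussian tails. In (iii), the term $A^{j-1}\omega_{t-j}$ is independent of the others. Since $\|A^{j-1}\|\ge\mu^{j-1}$, its standard deviation in some direction is at least a constant times $\mu^j$. Each inequality in (iii) thus fails with probability $O(\mu^{-n/2})$. Altogether, $\mathbb P(\mathcal G_t^c)\le e^{-cn}$ for some $c>0$ and all large $n$.

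*A burst on the good event.* Suppose that $\mathcal G_t$ holds and that a burst starts at $t$ after $\tau$ idle steps. Then $\tau\le\tau^*_t\le n^3$ and $\|\theta_{t-\tau}\|=O(n)$. The map induced by $A$ on $\mathbb R^d/E_{i-1}$ has spectral radius at most $\mu_i$. Therefore

$$\operatorname{dist}(\theta_s,E_{i-1})\le n^{O(1)}\mu_i^\tau\qquad(t\le s\le t+d,\ \ 1\le i\le K+1). \tag{8}$$

Taking $i=1$ shows that the observations in Gauge are at most $\mu^{\tau+n}\le\mu^{2n^3}$. So the burst was started by heads, the cap has no effect, and $\ell\le\tau+n$.

We also have $\tau\le\ell+n$. This is clear if $\tau<n$. Otherwise, (iii) and observability give $\mu^{\tau-n/2}\le\|\theta_t\|=O(n\mu^\ell)$.

The right side of (8) is thus at most $n^{O(1)}\mu^{-n}r_i$. We now check the hypotheses of (E2) by induction on $i$. At the start of routine $i$, the latent state has norm at most $\kappa r_i$, by (8) if $i=1$ and by the previous routine otherwise. The earlier routines had net effects in $E_{i-1}\subset E_i$, so their actions do not affect the distance to $E_i$. That distance is therefore at most $n^{O(1)}\mu^{-n}r_{i+1}\le r_{i+1}$. The noises are at most $n\le r_{i+1}$.

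Hence every routine succeeds, and Reset begins from a state of norm at most $\kappa\mu^{2n}$.

*Entropy.* A burst starts at any given time with probability at most $n^{-2}+e^{-cn}$. The entropy of the step counter, with "idle" as one of its values, therefore tends to zero uniformly in $t$.

At step $j$ of a burst, assign the following code lengths in nats:

- $\log(2n^3+1)$ for $\ell$;
- the logarithm of the size of the current erasure register, given $\ell$;
- $1+2\log(2+|y|)$ for each integer $y$ stored by Reset.

These lengths satisfy Kraft's inequality, so their expected sum bounds the conditional entropy of the registers given the counter. By (E1), the second length is at most $b_j\ell+O(1)$, where $b_j\ge0$ and $\sum_jb_j\le\beta$.

At time $t$, step $j$ is in progress only if a burst started at $s=t-j$. On $\mathcal G_s$, this requires heads at time $s$, and the total length is at most $b_j\tau^*_s+O(n)$. That coin is independent of $\tau_s^*$, and $\mathbb E\tau_s^*\le n^2$. The contribution to the expected length is at most

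$$n^{-2}\big(b_jn^2+O(n)\big)=b_j+O(1/n).$$

By (7), the length has second moment $O(n^6)$. By Cauchy–Schwarz, $\mathcal G_s^c$ contributes $O(n^3e^{-cn/2})$. Summing over the $T$ values of $j$ gives $\sup_t\mathbb H(S_t)\le\beta+o(1)$ as $n\to\infty$. $\blacksquare$

**Theorem 9 (Data-rate theorem for memory).** *Fix any positive dimensions for the latent state, the actions and the observations. For almost every plant with $R(A)>0$, and for all noise covariances with $\Sigma_\omega$ positive definite, a stabilizing agent of capacity $B$ exists if and only if*

$$B>R(A).$$

*When it exists, the agent can be chosen time-invariant, with $\mathbb H(S_t)\le B$ for all $t$ and with all moments of $\theta_t$ and $U_t$ bounded.*

*Proof.* Necessity is Proposition 7. For sufficiency, use only the first action coordinate and the first observation coordinate. The resulting single-channel plant is regular for almost every $(A,G,C)$. Each $E_i$ is dominant, so by Theorem 6 it is erasable at any rate above $\dim E_i$. By (6), Theorem 8 applies to every $B>R(A)$. Finally, $\mathbb I(S_t;H_t)\le\mathbb H(S_t)$. $\blacksquare$

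## 6 Exceptional plants and linear Gaussian agents

Both results of this section follow from one inequality. Consider an observable single-channel plant with $A$ invertible. Let $\mathcal O$ have rows $CA,\dots,CA^d$, and put $\mathbf U_t=(U_t,\dots,U_{t+d-1})^\top$. Define

$$F_{ij}=CA^{i-1-j}G\,\mathbf 1\{j\ge i\}\quad(1\le i\le d,\ 0\le j<d),\qquad\Gamma=A^d\mathcal O^{-1}F.$$

The matrix $F$ involves only $CA^{-1}G,\dots,CA^{-(d-1)}G$.

**Lemma 10.** *Every stabilizing agent of capacity $B$ satisfies, for all large $t$,*

$$B\ge d\log|\det A|+h(\theta_t)-h(\theta_{t+d}-\Gamma\mathbf U_t).$$

*Proof.* Let $\mathbf Y=(Y_{t+1},\dots,Y_{t+d})^\top$. Let $Z$ consist of $S_t$ and all seeds and noises used after $S_t$ is formed, up to time $t+d$. These seeds and noises are independent of $(S_t,\theta_t)$.

Given $Z$, the observation $Y_{t+i}$ equals $CA^i\theta_t$ plus a function of $Y_{t+1},\dots,Y_{t+i-1}$. The chain rule and (2) give

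$$h(\mathbf Y\mid Z)=h(\theta_t\mid S_t)+\log|\det\mathcal O|\ge h(\theta_t)-B+\log|\det\mathcal O|.$$

Running the dynamics backward shows that $\mathbf Y$ equals $\mathcal OA^{-d}(\theta_{t+d}-\Gamma\mathbf U_t)$ plus a function of $Z$. Hence

$$h(\mathbf Y\mid Z)\le h(\theta_{t+d}-\Gamma\mathbf U_t)+\log|\det\mathcal O|-d\log|\det A|.$$

Comparing the two bounds proves the lemma. $\blacksquare$

### 6.1 Cyclic plants

A *cyclic plant* has $A=\lambda\Pi$, where $\lambda>1$ and $\Pi$ shifts the $d$ coordinates cyclically, and $G=C^\top=(1,0,\dots,0)^\top$. It is minimal. Each of its modes is observed just after it can be acted on.

**Theorem 11 (Worst-case capacity).** *Every minimal single-channel plant with $R(A)>0$ satisfies $R(A)\le B^*\le dR(A)$. For a cyclic plant, $B^*=dR(A)$.*

*Proof.* The lower bound is Proposition 7. The upper bound follows from Proposition 2, Theorem 8 and (6).

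For a cyclic plant, $CA^{-j}G=0$ for $0<j<d$, so $\Gamma=0$. Also $\log|\det A|=R(A)$. Average Lemma 10 over $t$. The entropy terms telescope and $h(\theta_t)$ is bounded for large $t$, so $B\ge dR(A)$. $\blacksquare$

### 6.2 Linear Gaussian agents in steady state

A *time-invariant linear Gaussian agent* has a state of any finite dimension and starts at $S_0=0$. Its update and its action are fixed linear maps, plus independent centered Gaussian noises with fixed covariances.

**Theorem 12 (The cost of linearity).** *For every $\epsilon>0$, each cyclic plant has an open neighborhood on which every stabilizing time-invariant linear Gaussian agent needs $B\ge(d-\epsilon)R(A)$.*

*Proof.* Work in a small neighborhood in which all plants are minimal and all eigenvalues are unstable. We may assume $B\le dR(A)$. The positive constants $c_1,c_2,c_3$ below are uniform over this neighborhood and do not depend on the agent.

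The closed loop is a time-invariant linear system driven by independent Gaussian noises. Since $\operatorname{Var}(U_t)$ is bounded, the variances contributed by the noises at successive lags are summable. The term $A\theta_0$ enters as $\omega_0$ does, and $\Sigma_\omega$ is positive definite, so its contribution tends to zero. Thus $\operatorname{Var}(U_t)$ converges to some $v$. We have $v>0$, since otherwise all actions would vanish.

By (2) and $\mathbb I(U_s;H_s)\le B$,

$$h(U_s\mid W,U_{1:s-1})=h(U_s\mid H_s)\ge\tfrac12\log\big(2\pi e\operatorname{Var}(U_s)\big)-B.$$

For large $t$, the matrix $V_t=\operatorname{Cov}(\mathbf U_t\mid W,U_{1:t-1})$ therefore satisfies

$$\det V_t\ge(e^{-2B}v/2)^d,\qquad V_t\preceq\operatorname{Cov}(\mathbf U_t)\preceq2dvI.$$

It follows that $V_t\succeq c_1vI$. Given $(W,U_{1:t-1})$, the state $\theta_{t+d}$ is an invertible affine function of $\mathbf U_t$, by controllability. Hence $\operatorname{Cov}(\theta_{t+d})\succeq c_2vI$.

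The triangle inequality for standard deviations now gives

$$\operatorname{Cov}(\theta_{t+d}-\Gamma\mathbf U_t)\preceq(1+c_3\|\Gamma\|)^2\operatorname{Cov}(\theta_{t+d}).$$

Both vectors are Gaussian. Averaging Lemma 10 over $t$ yields

$$B\ge dR(A)-d\log(1+c_3\|\Gamma\|).$$

Since $\Gamma$ is continuous and vanishes at the cyclic plant, shrinking the neighborhood completes the proof. $\blacksquare$

By Theorem 9, almost every plant in this neighborhood has $B^*=R(A)$. On those plants, nonlinear agents save a factor of nearly $d$ over every time-invariant linear Gaussian agent.

## 7 Optimal capacity allocation

### 7.1 Block-diagonal systems

Suppose the environment consists of independent single-channel subsystems $(A_i,G_i,C_i)$, at least one of which has $R(A_i)>0$.

**Corollary 13.** *Suppose each subsystem is either asymptotically stable, or has $R(A_i)>0$ and is regular, or is a minimal scalar plant with $R(A_i)>0$. Then a stabilizing agent exists if and only if $B>\sum_iR(A_i)$. Separate agents suffice, with capacity slightly above $R(A_i)$ for each unstable subsystem and none for the stable ones.*

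*Proof.* Necessity is Proposition 7 applied to the whole system. For sufficiency, apply Theorem 8 to each unstable subsystem, using Theorem 6 for the regular ones and Proposition 2 for the scalar ones. The entropy of the joint agent state is at most the sum of the entropies of its parts. $\blacksquare$

In the prediction problem of Wen et al. (2025), the allocation depends on noise magnitudes and signal-to-noise ratios. The allocation needed for finite control cost depends on neither.

### 7.2 Hard memory limits

Constraint (1) is an average, and our agent occasionally holds much more than $B$ nats. With many subsystems, the bursts can be staggered. A finite-state agent with deterministic actions has bounded actions, so here we take the noise to be bounded.

**Corollary 14.** *Fix a regular plant with $R(A)>0$ and a number $\epsilon>0$. For all large $M$, a deterministic time-invariant agent with at most $e^{M(R(A)+\epsilon)}$ states keeps $M$ copies of the plant bounded, for all initial states and noises of norm at most one in each copy.*

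*Proof.* Choose erasure rates with $\beta<R(A)+\epsilon/2$. Let each copy repeat a cycle of $n^2$ idle steps, Erase with $\ell=n^2$, and Reset. The period is $P=n^2+O(1)$. Spread the first bursts evenly over the first $P$ steps.

For large $n$, every idle time is at most $\ell+n$. The deterministic estimates in the proof of Theorem 8 then show that every routine succeeds and that Reset stores integers of size $e^{O(n)}$. The logarithms of one copy's register sizes thus sum to at most $\beta n^2+O(n)$ over a cycle.

A counter with $2P$ states records the phase and whether the first period has ended. The logarithm of the total number of states is at most

$$\log(2P)+\lceil M/P\rceil\big(\beta n^2+O(n)\big).$$

Take first $n$ and then $M$ large. $\blacksquare$

## 8 Concluding remarks

For almost every linear Gaussian environment, an agent needs to retain no more information than the environment creates in one step. Partial observation does not raise this threshold, although it can raise the requirement of time-invariant linear Gaussian agents by a factor close to the dimension.

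These results locate the boundary between finite and infinite cost, and they do not give the optimal cost above it. Near the threshold, our agent allows very large excursions and relies on very precise knowledge of the plant. It would be useful to know how much of this is unavoidable. We have also not characterized the exceptional plants, and Theorem 12 does not cover time-varying linear agents.

## Appendix A: Approximation by integer polynomials

We use two published results.

**Kleinbock and Margulis (1998).** Let $\phi_1,\dots,\phi_m$ be real analytic on a connected open subset of a Euclidean space, with $1,\phi_1,\dots,\phi_m$ linearly independent over $\mathbb R$. Then for almost every $z$ and every $\eta>0$, the inequality

$$\Big|a_0+\sum_ia_i\phi_i(z)\Big|<\Big(\max_{i\ge1}|a_i|\Big)^{-m-\eta}$$

has only finitely many integer solutions with $(a_1,\dots,a_m)\ne0$.

**Minkowski's second theorem** (see Cassels, 1959). If a symmetric convex body in $\mathbb R^N$ has volume $2^N$, the product of its successive minima with respect to $\mathbb Z^N$ is at most one.

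*Proof of Lemma 3.* There are countably many values of $D$, so it suffices to treat one. Apply the first result to the $N-1$ nonconstant monomials of $\mathcal P_D$, with $\eta=1/N$. For almost every $z$, no nonzero integer polynomial in $\mathcal P_D$ vanishes at $z$, since its multiples would give infinitely many solutions. Hence there is $c>0$ such that every such polynomial satisfies

$$|\pi(z)|\ge c\,\operatorname{height}(\pi)^{1-N-\eta}. \tag{9}$$

This proves (a).

Part (b) is a standard transference argument. Put $X=\Lambda^{1/(1+\eta)}$. Let $\mathcal B$ be the set of real polynomials, with the same degree bounds, whose nonconstant coefficients have size at most $X$ and whose value at $z$ has size at most $X^{1-N}$. This symmetric convex body has volume $2^N$, and its elements have height $O(X)$.

If $s\mathcal B$ contains a nonzero integer polynomial, then (9) gives $s^{N+\eta}\ge c'X^{-\eta}$ for a constant $c'>0$. The first successive minimum is therefore at least a constant times $X^{-\eta/N}$. By Minkowski's theorem, the last is $O(X^\eta)$. So $O(X^\eta)\mathcal B$ contains $N$ linearly independent integer polynomials.

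Expand the constant polynomial $y$ in this basis and round the coefficients to integers. The result is an integer polynomial $\pi$ with $\pi-y\in O(X^\eta)\mathcal B$. Its height is at most $|y|+O(X^{1+\eta})=|y|+O(\Lambda)$. Since $(N-2)(1+\eta)\le N-1-\eta$,

$$|\pi(z)-y|=O(X^{1-N+\eta})=O(\Lambda^{2-N}). \qquad\blacksquare$$
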